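# Limits of Minimax Adaptive Estimation for Single-Output Linear Systems with $\ell_p$ Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax output prediction for finite sets of unforced, single-output, linear time-invariant systems. The initial state and the process disturbance are measured in $\ell_p$, and the measurement noise in $\ell_q$. Each model, if known, can be predicted with gain at most a fixed $g>0$ at every horizon. We show that the minimax gain is bounded uniformly over all such sets and horizons if and only if $p=q=2$ or $q=\infty$. In every other case, and for every large horizon $N$, two models of order at most $N$ force a gain that is a positive power of $N$. For $q\le2$ we determine the exact exponent. In particular, with an $\ell_1$ penalty on the measurement noise, the worst-case gain grows linearly in $N$.

## 1 INTRODUCTION

### 1.1 Problem Statement

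Consider the system

$$
x_{t+1}=Fx_t+w_t,\qquad y_t=Hx_t+v_t,\qquad 0\le t\le N-1, \tag{1}
$$

with state $x_t\in\mathbb R^n$ and scalar measurement $y_t$. The pair $(F,H)$ is an unknown member of a finite set $\mathcal M=\{(F_1,H_1),\dots,(F_K,H_K)\}$. The task is to predict $z_N=Hx_N$ from $y_0,\dots,y_{N-1}$.

Collect the unknown signals as $\omega=(x_0,w_0,\dots,w_{N-1})$ and $v=(v_0,\dots,v_{N-1})$, and fix $p,q\in[1,\infty]$. The *minimax gain* $\gamma_N(\mathcal M)$ is the infimum of the numbers $\gamma$ for which some estimator $\hat y_N$, possibly nonlinear, satisfies

$$
|\hat y_N-z_N|\le\gamma\,\|(\omega,v)\|,\qquad \|(\omega,v)\|:=\big(\|\omega\|_p^2+\|v\|_q^2\big)^{1/2}, \tag{2}
$$

for all models in $\mathcal M$ and all disturbances. For $p=q=2$, this is the criterion of Kjellqvist and Rantzer [1] with identity weights, zero input and zero nominal initial state.

We want to isolate the part of the gain that is caused by not knowing the model. Fix $g>0$, and call $\mathcal M$ *admissible* if $\gamma_N(\{(F_i,H_i)\})\le g$ for every $i$ and every $N$. Define

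$$
\Gamma_N:=\sup\{\gamma_N(\mathcal M):\ \mathcal M\text{ admissible}\}, \tag{3}
$$

where the number of models and their order are unrestricted. We ask for which norms $\Gamma_N$ stays bounded, and how fast it grows otherwise.

### 1.2 Background

Multiple-model estimation goes back to Magill [3]. Its premise is that good filters for the individual models can be combined into a good estimator for the set. Kjellqvist and Rantzer [1] found the minimax combination for energy norms, and left open how to determine the achievable gain in advance. Kjellqvist [2] later gave Riccati-based upper and lower bounds for state estimation with a given model set, again for energy norms. The unbounded gain found there comes from models whose outputs agree while their states differ. That mechanism does not affect output prediction.

Other norms are common in estimation. Peak bounds underlie much of set-membership estimation [4], and an $\ell_1$ penalty on the measurement noise is a standard way to handle outliers [5]. It is therefore natural to ask how far the approach of [1] extends. Work on online prediction of unknown systems, such as [6, 7], bounds the regret in cumulative squared error and does not address (3).

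The closest result we know of is in function theory. It concerns the spaces $\ell^s_A$ of power series with coefficients in $\ell_s$ [11]. Abakumov, Chalendar and Poltoratski [12] showed that for $s>2$, the union of two zero sets of $\ell_A^s$ need not be a zero set. A prediction-error filter must cancel the unstable poles of its model, so this is a qualitative, infinite-horizon relative of our case $q<2$. We do not use it.

### 1.3 Contribution

We prove that $\Gamma_N$ is bounded if $p=q=2$ or $q=\infty$, and that it grows polynomially for every other pair of norms. Put

$$
\alpha=\Big|\frac1p-\frac12\Big|,\qquad \beta=\frac1q-\frac12 .
$$

For $q\le2$, we show that $\Gamma_N$ is of exact order $N^{\beta+\max\{\alpha,\beta\}}$. The table gives the order for the most common norms.

| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $q=1$ | $N$ | $N$ | $N$ |
| $q=2$ | $\sqrt N$ | $1$ | $\sqrt N$ |
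| $q=\infty$ | $1$ | $1$ | $1$ |

The energy criterion of [1] is thus an isolated case: an arbitrarily small change of either exponent destroys the uniform bound. The lower bounds are the main result. They hold for every $g>0$, however small, and use two models that depend on $N$ and have order at most $N$. For $2<q<\infty$ we prove polynomial growth, but do not find the exact exponent.

Several tools are borrowed. The upper bound uses the optimality of linear estimators for a known model [8], a reduction to pairs as in [9], and products of filters as in [10]. The lower bound for $q\le2$ uses pulse compression [13] and a factorization into convolutions in the manner of Herz [14]. The lower bound for $q>2$ rests on the fact that subtracting the mean is not a contraction in $L^q$ [15]. We amplify this by splitting a tensor power, as is done in matrix rigidity [16], and then use random frequencies with small exponential sums [17].

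### 1.4 Outline

Section 2 fixes notation. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains an example that can be checked by hand, and Section 6 concludes. The Appendix collects the supporting lemmata.

## 2 NOTATION

The conjugate exponent of $r\in[1,\infty]$ is $r'$. We identify a sequence $(f_t)$ with the series $\sum_t f_t\zeta^t$, so that $\zeta$ is the unit delay. Coefficients are real unless stated otherwise. The $\ell_r$ norm of all entries of all coefficients is $\|f\|_r$. The function norm $\|f\|_{L^r}$ refers to the uniform probability measure on the unit circle, on a torus, or on one period of a periodic sequence. Convolution with respect to this measure is denoted $*$.

A Laurent polynomial has degree at most $L$ if its exponents lie in $[-L,L]$. We write $f\equiv h$ if $f-h$ contains only positive powers of $\zeta$. The truncation of a power series after $\zeta^N$ is $[f]_N$. The positive constants $c$ and $C$ depend at most on $p,q,g$ and may change from line to line.

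With $G_i=H_i(I-\zeta F_i)^{-1}$, the noiseless output of model $i$ is $z=G_i\omega$. A power series $W$ with $W(0)=1$ defines a linear predictor, namely the coefficient of $\zeta^N$ in $(1-W)y$. Its error is the coefficient of $\zeta^N$ in $WG_i\omega+(W-1)v$. By Hölder duality, its gain on model $i$ is

$$
\big(\|[WG_i]_N\|_{p'}^2+\|[W]_N-1\|_{q'}^2\big)^{1/2}. \tag{4}
$$

## 3 UPPER BOUNDS

**Theorem 1.** *Consider a finite set $\mathcal M$ of single-output models (1), each with $\gamma_N(\{(F_i,H_i)\})\le g$. Then*

$$
\gamma_N(\mathcal M)\le 3(1+g)^2(N+1)^{1/q}.
$$

*If $q\le2$, then also*

$$
\gamma_N(\mathcal M)\le 3(1+g)^2(N+1)^{\beta+\max\{\alpha,\beta\}}.
$$

*Proof.* We treat one model, then two, and then the whole set.

An estimator with finite gain maps zero data to zero. For model $i$, the functional $z_N$ therefore has norm at most $g$ on the subspace of disturbances that produce zero data. By the Hahn–Banach theorem, it has an extension with the same norm. The extension differs from $z_N$ by a linear function of the data. Hence there is a polynomial $W_i$ of degree at most $N$, with $W_i(0)=1$, for which (4) is at most $g$.

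For two models $i$ and $j$, take $W=\phi W_iW_j$, where $\phi$ is a power series with $\phi(0)=1$. For $k=i,j$, consider the map $f\mapsto[\phi W_kf]_N$ on polynomials of degree at most $N$. Let $\mu$ bound the norms of both maps, in both $\ell_{p'}$ and $\ell_{q'}$. Scalar series commute, so

$$
\|[WG_i]_N\|_{p'}\le\mu g,\qquad \|[WG_j]_N\|_{p'}\le\mu g,\qquad \|[W]_N\|_{q'}\le\mu(1+g).
$$

Thus $W$ has gain at most $\gamma:=\sqrt2\,\mu(1+g)$ on both models. With $\phi=1$ we can take $\mu=(1+g)(N+1)^{1/q}$, since this bounds $\|W_k\|_1$.

If $q\le2$, use the Fejér–Riesz theorem to find a real polynomial $O$, without zeros in the closed unit disc, such that $|O|^2=1+|W_i|^2+|W_j|^2$ on the circle. With $\phi=O(0)/O$,

$$
\|\phi W_k\|_{L^\infty}\le|O(0)|\le\|O\|_2\le\sqrt3\,(1+g)(N+1)^\beta .
$$

This bounds the two maps in $\ell_2$. Passing from $\ell_2$ to $\ell_r$ in dimension $N+1$ costs at most a factor $(N+1)^{|1/r-1/2|}$. We can therefore take $\mu=\sqrt3(1+g)(N+1)^{\beta+\max\{\alpha,\beta\}}$.

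Finally, fix the data. Each model and disturbance that produce these data define a closed interval with center $z_N$ and radius $\gamma\|(\omega,v)\|$. Any two of these intervals intersect, because both contain the linear prediction for the corresponding pair of models. So all the intervals have a common point. Taking this point as $\hat y_N$ gives (2). $\square$

**Remark 1.** The exponent in Theorem 1 vanishes in two cases, for different reasons. For $q=\infty$, the filters $W_k$ are bounded in $\ell_1$, which is an algebra. For $p=q=2$, spectral factorization makes them bounded on the circle.

## 4 LOWER BOUNDS

We look for two models, each with a good predictor of its own, that have trajectories which nearly agree in the past and then separate. From now on, trajectories are shifted so that the prediction time corresponds to $\zeta^0$.

Let $P_1,P_2$ be polynomials of degree at most $L$ with

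$$
P_i(0)=1,\qquad \|P_i-1\|_{q'}\le g/2. \tag{5}
$$

We call them an *$(L,\eta)$-pair* if there are Laurent polynomials $Z_i,V,E_i',E_i''$ of degree at most $L$ such that, for $i=1,2$,

$$
\begin{aligned}
Z_1-Z_2&\equiv1+V, & \|V\|_q&\le\eta,\\
P_iZ_i&\equiv E_i'+E_i'',\qquad & \min\{\|E_i'\|_p,\|E_i'\|_{p'}\}+\|E_i''\|_{L^1}&\le\eta .
\end{aligned} \tag{6}
$$

Here $P_i$ will be the prediction-error filter of model $i$ and $Z_i$ its output. The term $V$ will be measurement noise, and $E_i'+E_i''$ will be generated by the process disturbance. If $\eta\le1/2$, Lemma 5 turns an $(L,\eta)$-pair into an admissible set of two models of order $12L+4$, with $\gamma_N\ge c/\eta$ for all $N\ge4L+1$.

### 4.1 The exact rate for $q\le2$

**Theorem 2.** *Let $1\le q\le2$, $1\le p\le\infty$, $(p,q)\ne(2,2)$ and $g>0$. For every sufficiently large $N$, there is an admissible set $\mathcal M$ of two models of order at most $N$ such that*

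$$
\gamma_N(\mathcal M)\ge c\,N^{\beta+\max\{\alpha,\beta\}} .
$$

*Proof.* For an integer $M\ge1$, Lemma 6 gives Laurent polynomials $a$ and $s$, of degrees at most $4M$ and $12M$, with

$$
\|a\|_\infty,\|s\|_\infty\le CM^{-1/2},\qquad \|s\|_{L^\infty}\le C,\qquad \|1-as\|_{L^1}\le C/M .
$$

Counting coefficients gives $\|a\|_{q'},\|s\|_{q'}\le CM^{-\beta}$ and $\min\{\|s\|_p,\|s\|_{p'}\}\le CM^{-\alpha}$. Take $A=cM^\beta$, with $c$ so small that $\|Aa\|_{q'},\|As\|_{q'}\le g/2$. Put $\Delta=\zeta^{40M}$ and $L=160M$.

If $\alpha\ge\beta$, let

$$
P_1=1-A\Delta a,\qquad P_2=1,\qquad Z_2=\frac{s}{A\Delta},\qquad Z_1=Z_2+1 .
$$

Then (5) holds, $V=0$, and

$$
P_1Z_1\equiv\frac{s}{A\Delta}+(1-as),\qquad P_2Z_2=\frac{s}{A\Delta}.
$$

Take $E_1'=E_2'=s/(A\Delta)$, $E_1''=1-as$ and $E_2''=0$. Since $\alpha+\beta\le1$, condition (6) holds with $\eta=CM^{-\alpha-\beta}$.

If $\alpha<\beta$, let

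$$
\begin{aligned}
P_1&=1-A\Delta a, & Z_1&=\frac{s^2}{A^2\Delta^2}+\frac{s}{A\Delta}+1,\\
P_2&=1-A\Delta^3s,\qquad & Z_2&=\frac1{A^2\Delta^4}+\frac{s^2}{A^2\Delta^2}+\frac{s}{A\Delta}.
\end{aligned}
$$

Again (5) holds, and now $V=-A^{-2}\Delta^{-4}$. The terms $\Delta a$, $\Delta s^3$ and $\Delta^2s^2$ contain only positive powers, so

$$
P_1Z_1\equiv\frac{s^2}{A^2\Delta^2}+\Big(1+\frac{s}{A\Delta}\Big)(1-as),\qquad
P_2Z_2\equiv\frac1{A^2\Delta^4}+\frac{s^2}{A^2\Delta^2}.
$$

Take these right-hand sides as $E_i''$, and $E_i'=0$. Their $L^1$ norms are at most $C(A^{-2}+M^{-1})$. Since $2\beta\le1$, condition (6) holds with $\eta=CM^{-2\beta}$.

In both cases, choose the largest $M$ with $12L+4\le N$ and apply Lemma 5. $\square$

**Remark 2.** In the second construction, model 2 turns a spike of height $A^{-2}$ into a long chirp, and model 1 compresses that chirp into a spike of height one. Each model performs only one of the two steps, which is harmless if the model is known. The data are also consistent with the first spike being a measurement outlier, so an adaptive estimator is exposed to both steps.

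### 4.2 Polynomial growth for $2<q<\infty$

For $q>2$, a chirp has a large $\ell_{q'}$ norm and the construction above fails. We use sums of slowly growing sinusoids instead. Each of two frequency sets is easy to extrapolate, but their union supports a signal that is close to an impulse.

**Theorem 3.** *For every $q\in(2,\infty)$ there is $\kappa(q)>0$ with the following property. Let $1\le p\le\infty$ and $g>0$. For every sufficiently large $N$, there is an admissible set $\mathcal M$ of two models of order at most $N$ such that*

$$
\gamma_N(\mathcal M)\ge c\,N^{\kappa(q)} .
$$

*Proof.* Take the constants $\rho<1<C_q$ and the $M$-periodic sequences $Y_i,a_i$ from Lemma 8. Let $d$ be so large that $A:=g/(2C_q\rho^d)\ge2$, and put $\lambda=A^{1/M}$. Fix an integer $m\ge2$ with $C_q^3\rho^{m-2}\le1$. Define

$$
P_i=1-\sum_{t=1}^M\lambda^ta_i(t)\zeta^t,\qquad Z_i=\sum_{-mM<t\le0}\lambda^tY_i(t)\zeta^t .
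$$

Since $\lambda^t\le A$ for $t\le M$, the first bound in (11) gives (5).

By (10), the coefficients of $P_iZ_i$ vanish for $-(m-1)M<t\le0$. Let $E_i'$ be the part of $P_iZ_i$ with $t\le-(m-1)M$, and let $E_i''=0$. This part involves only $M$ coefficients of $Z_i$, each of modulus at most $A^{1-m}C_q^d$. Using $\|P_i\|_1\le(1+g)M$ and $M\le C_q^d$, we get

$$
\|E_i'\|_p\le\|E_i'\|_1\le(1+g)C_q^{3d}A^{1-m}\le C\rho^d .
$$

Next, split $V=Z_1-Z_2-1$ into blocks of length $M$. Since $Y_1(0)-Y_2(0)=1$, the second bound in (11) gives

$$
\|V\|_q\le C_q\rho^d+\sum_{j\ge1}A^{-j}(1+C_q\rho^d)\le C\rho^d .
$$

So $P_1,P_2$ form an $(mM,C\rho^d)$-pair. Choose the largest $d$ with $12mC_q^d+4\le N$. Lemma 5 then gives the claim with $\kappa(q)=\log(1/\rho)/\log C_q$. $\square$

Theorems 1–3 together answer the question of Section 1.1.

**Corollary 4.** *Fix $g>0$ and $p,q\in[1,\infty]$. The sequence $\Gamma_N$ is bounded if and only if $p=q=2$ or $q=\infty$. In all other cases, for large $N$,*

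$$
\begin{aligned}
cN^{\beta+\max\{\alpha,\beta\}}&\le\Gamma_N\le CN^{\beta+\max\{\alpha,\beta\}} &&\text{if } q\le2,\\
cN^{\kappa(q)}&\le\Gamma_N\le CN^{1/q} &&\text{if } 2<q<\infty .
\end{aligned}
$$

## 5 EXAMPLE

We illustrate the first construction of Theorem 2 with $p=\infty$ and $q=1$. In place of the chirp we use the Barker sequence

$$
(a_0,\dots,a_{12})=(1,1,1,1,1,-1,-1,1,1,-1,1,-1,1).
$$

Its aperiodic autocorrelation is $13$ at lag zero, and $0$ or $1$ at all other lags. Consider two models that start at rest:

$$
\text{model 1:}\quad z_t=\sum_{k=0}^{12}a_kz_{t-13-k}+e_t,\qquad\qquad \text{model 2:}\quad z_t=e_t .
$$

Realize them as in (8), with $b=\zeta$, $r=25$ and $\varepsilon=0.004$. By (4), each model alone has gain at most $\sqrt{1.1^2+1}<1.5$ at every horizon.

Suppose we observe $y_t=a_{13-t}$ for $1\le t\le13$, and $y_t=0$ for all other $t\le25$.

- Model 2 explains the data with $e_t=y_t$. Taking $e_{26}=-1$ gives $z_{26}=-1$.
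- In model 1, the sum at time $t\le26$ is the autocorrelation at lag $26-t$. A disturbance with $|e_t|\le1$ therefore reproduces the data. Taking $e_{26}=1$ gives $z_{26}=14$.

Both explanations have $\|(\omega,v)\|=1$, so every estimator has gain at least $7.5$ at $N=26$.

## 6 CONCLUSIONS

For unforced single-output systems, we determined the pairs of $\ell_p$ norms for which a bound on the known-model gains implies a uniform bound on the minimax adaptive gain. This happens when both disturbances are measured in energy, or when the measurement noise is measured by its peak. In all other cases, two models can force polynomial growth on every estimator. A uniform guarantee for an outlier-robust version of [1] must therefore use more information about the model set, such as the order of the models or the relation between them.

The exact exponent for $2<q<\infty$ remains open. The lower bounds carry over to any larger class of systems, but the upper bounds have been proved only for the setting of Section 1.1.

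## APPENDIX — SUPPORTING LEMMATA

**Lemma 5.** *If there is an $(L,\eta)$-pair with $0<\eta\le1/2$, then there is an admissible set $\mathcal M$ of two models of order $12L+4$ such that*

$$
\gamma_N(\mathcal M)\ge\frac{g}{2(32+g)\eta}\qquad\text{for all }N\ge4L+1 .
$$

*Proof.* We build the two models in the same way and drop the index $i$. The first step is to write $E=E'+E''$ as a sum of products.

Put $r=4L+1$ and $S_L(\zeta)=\sum_{|k|\le L}\zeta^k$. By averaging over rotations, we can choose $r$ equally spaced points $\xi_j$ on the unit circle with $\frac1r\sum_j|E''(\xi_j)|\le\|E''\|_{L^1}$. Then

$$
E''(\zeta)=\frac1{r(2L+1)}\sum_{j=1}^{r}E''(\xi_j)\,S_L(\zeta/\xi_j)\,S_{2L}(\zeta/\xi_j). \tag{7}
$$

Indeed, $\frac1r\sum_jE''(\xi_j)\xi_j^{-k}$ is the $k$th coefficient of $E''$ for $|k|\le3L$. The product $S_LS_{2L}$ has degree $3L$, and its coefficients equal $2L+1$ for $|k|\le L$.

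Take real parts of the coefficients in (7), so that each summand becomes two products of real polynomials. Note that $\|S_L\|_{p'}\|S_{2L}\|_p\le2(2L+1)$. Write $E'$ as $1\cdot E'$ or $E'\cdot1$, according to which norm attains the minimum in (6). We obtain

$$
E=\sum_{j=1}^{2r+1}b_ju_j,\qquad \tau_j:=\|b_j\|_{p'}\|u_j\|_p,\qquad \tau:=\sum_j\tau_j\le4\eta,
$$

where all factors have degree at most $2L$.

Rescale the factors so that $\|b_j\|_{p'}=\frac g4(\tau_j/\tau)^{1/p'}$ and $\|u_j\|_p=\frac{4\tau}g(\tau_j/\tau)^{1/p}$, setting both to zero if $\tau_j=0$. Then multiply $b_j$ by $\zeta^{2L+1}$ and divide $u_j$ by the same power. The row $b=(b_j)$ and the column $u=(u_j)$ now satisfy

$$
bu=E,\qquad \|b\|_{p'}\le g/4,\qquad \|u\|_p\le16\eta/g .
$$

The exponents of $b$ lie in $[1,r]$, and those of $u$ in $[-r,-1]$.

Next we construct the model. Write $P=1-\sum_{k=1}^r\pi_k\zeta^k$. Let $F_0\in\mathbb R^{r\times r}$ have first column $(\pi_k)$, ones on the superdiagonal and zeros elsewhere. With $\psi=(1,\zeta,\dots,\zeta^{r-1})$, we have $\psi(I-\zeta F_0)=Pe_1^\top$. Write $b=\zeta\psi B$ for a constant matrix $B$, and set

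$$
F=\begin{bmatrix}0&0\\ B/\varepsilon&F_0\end{bmatrix},\qquad H=\begin{bmatrix}0&\varepsilon e_1^\top\end{bmatrix},\qquad\text{so that}\qquad G=\frac1P\begin{bmatrix}b&\varepsilon\psi\end{bmatrix}. \tag{8}
$$

The order is $3r+1=12L+4$. With $\varepsilon=g/(4r)$, we have $\|PG\|_{p'}\le g/2$. By (4) and (5), the predictor $W=P$ has gain at most $g$ at every horizon. The set of the two models is therefore admissible.

Finally, let $N\ge r$ and index time by $-N,\dots,0$. Drive each model with its own $\omega=(u,0)$. The output of model $i$ is $E_i/P_i$, expanded in increasing powers of $\zeta$. By (6), it agrees with $Z_i$ up to and including time zero.

Use $v=0$ in model 1, and $v_t=V_t$ for $t<0$ in model 2. The measurements before time zero then coincide, while the outputs at time zero differ by $1+V_0\ge1/2$. Adding (2) for the two explanations gives $1/2\le\gamma(32\eta/g+\eta)$. $\square$

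**Lemma 6.** *For every integer $M\ge1$, there are real Laurent polynomials $a$ and $s$, of degrees at most $4M$ and $12M$, such that*

$$
\|a\|_\infty,\|s\|_\infty\le CM^{-1/2},\qquad\|s\|_{L^\infty}\le27,\qquad\|1-as\|_{L^1}\le16/M,
$$

*where $C$ is an absolute constant.*

*Proof.* Let $f(\theta)=\exp(\mathrm iM\theta|\theta|/\pi)$ on $[-\pi,\pi]$. Its Fourier coefficients are

$$
f_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\Phi(\theta)}d\theta,\qquad \Phi(\theta)=M\theta|\theta|/\pi-k\theta .
$$

They are real because $\Phi$ is odd.

Van der Corput's lemma [18, Ch. VIII] states that $|\int_Ie^{\mathrm i\Phi}|\le C\Lambda^{-1/2}$ whenever $\Phi$ is real and smooth with $|\Phi''|\ge\Lambda$ on an interval $I$. Applying it to each half of $[-\pi,\pi]$ gives $|f_k|\le CM^{-1/2}$.

For $|k|>4M$, the derivative $\Phi'=2M|\theta|/\pi-k$ is Lipschitz and satisfies $|\Phi'|\ge|k|/2$. Both $\Phi'$ and $e^{\mathrm i\Phi}$ take equal values at $\pm\pi$. Integration by parts therefore gives $|f_k|\le\sup|\Phi''|/|\Phi'|^2\le8M/(\pi k^2)$.

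Let $a=\sum_{|k|\le4M}f_k\zeta^k$. Summing the last bound gives $\|f-a\|_1\le2$ and $\|f-a\|_2^2\le1/M$. Put

$$
R=1-a(\zeta)a(1/\zeta),\qquad s=a(1/\zeta)(1+R),\qquad\text{so that}\qquad 1-as=R^2 .
$$

On the circle $|f|=1$, so $|a|\le3$ and $|R|\le4|f-a|\le8$. Hence $\|s\|_{L^\infty}\le27$ and $\|R^2\|_{L^1}=\|R\|_2^2\le16/M$. Since $\|a\|_2\le1$, we also have $\|s\|_\infty\le\|a\|_\infty+\|a\|_2\|R\|_2\le CM^{-1/2}$. $\square$

**Lemma 7.** *Let $2<q<\infty$. There are constants $0<\rho<1<\sigma$ and $C_0$, and an integer $T_0$, all depending only on $q$, with the following property. For every integer $d\ge1$, there are real sequences $h_1,h_2,k_1,k_2$ of period $T=T_0^d$ such that $|h_i|\le C_0^d$ and*

$$
k_i*h_i=h_i,\quad h_1(0)-h_2(0)=1,\quad \|k_i\|_{L^{q'}}\le(\rho\sigma)^d,\quad \|h_1-h_2\|_{L^q}\le(\rho/\sigma)^d. \tag{9}
$$

*Proof.* We construct a building block on a torus, split its $d$th tensor power in two, and sample the result.

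*The building block.* Let $X$ be exponentially distributed with mean one. Since $q>2$,

$$
\mathbb E\,|X-1|^{q-2}(X-1)=\frac1e\Big(\int_0^\infty u^{q-1}e^{-u}du-\int_0^1u^{q-1}e^udu\Big)>0 .
$$

Indeed, the first integral exceeds one by Jensen's inequality, and the second is less than $\int_0^1ue^udu=1$. So $\mathbb E|X-1-\tau|^q$ has a negative derivative at $\tau=0$. Fix $\tau\in(0,1)$ such that

$$
\rho_0:=\big(\mathbb E|X-1-\tau|^q\big/\mathbb E|X-1|^q\big)^{1/q}<1 .
$$

Choose $\delta\in(0,1)$ so small that $D:=(2e/\delta)^\delta$ satisfies $D\rho_0<1$. Then choose $\rho\in(0,1)$ with $D\rho_0<\rho^2$.

On the torus of dimension $\nu\ge2$, define

$$
f(\theta)=\frac1\nu\Big|\sum_{j=1}^\nu e^{\mathrm i\theta_j}\Big|^2-1=\frac1\nu\sum_{j\ne l}e^{\mathrm i(\theta_j-\theta_l)},\qquad
k=(\nu-1)\frac{|f|^{q-2}f}{\|f\|_{L^q}^q},\qquad h=\frac{f-\tau}{\nu-1-\tau}.
$$

Then $f$ has mean zero, $f(0)=\nu-1$ and $h(0)=1$. By permutation symmetry, the Fourier coefficients of $k$ are equal at all frequencies of $f$. Since $\int kf=\nu-1=f(0)$, their common value is one. Thus $k*f=f$.

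Moreover, $\|k\|_{L^{q'}}=(\nu-1)/\|f\|_{L^q}$. As $\nu\to\infty$, the distribution of $f$ tends to that of $X-1$ by the central limit theorem. Its moments converge too, since they are uniformly bounded by Hoeffding's inequality. Hence

$$
\|k\|_{L^{q'}}\to\infty,\qquad\|k\|_{L^{q'}}\|h\|_{L^q}\to\rho_0 .
$$

Fix $\nu$ so large that $\|k\|_{L^{q'}}^\delta>4$ and $D\|k\|_{L^{q'}}\|h\|_{L^q}<\rho^2$. Replace the continuous function $k$ by a de la Vallée Poussin mean of high degree. This makes $k$ a real trigonometric polynomial, and preserves both inequalities and the identity $k*f=f$.

Divide the torus into cubes of side $2\pi/Q$, where the integer $Q$ exceeds twice the degrees of $k$ and $f$ in each variable. Let $B^{q'}$ and $\tilde B^q$ be the normalized upper Riemann sums of $|k|^{q'}$ and $|h|^q$. For $Q$ large enough,

$$
B^\delta\ge4,\qquad DB\tilde B\le\rho^2 .
$$

Put $\sigma=DB/\rho$ and $T_0=Q^\nu$. Let $\bar k$ be the mean of $k$, so that $|\bar k|\le B$.

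*Splitting the tensor power.* Work on $d$ copies of the torus. For a function $\varphi$ on one copy and $S\subseteq\{1,\dots,d\}$, write $\varphi_S=\prod_{l\notin S}\varphi(\theta^{(l)})$. Define

$$
\begin{aligned}
h_1&=\sum_{|S|\ge\delta d}\frac{(-\tau)^{|S|}f_S}{(\nu-1-\tau)^d}, & k_1&=\sum_{|S|\ge\delta d}(k-\bar k)_S,\\
h_2&=-\sum_{|S|<\delta d}\frac{(-\tau)^{|S|}f_S}{(\nu-1-\tau)^d},\qquad & k_2&=\sum_{|S|<\delta d}(1-\bar k)^{|S|}k_S .
\end{aligned}
$$

Then $h_1-h_2=\prod_lh(\theta^{(l)})$, which equals one at the origin. Also, $|h_i|\le C_0^d$ with $C_0=(\nu+\tau)/(\nu-1-\tau)$.

Convolving one copy at a time, we see that $(k-\bar k)_S*f_{S'}$ equals $f_{S'}$ if $S=S'$, and zero otherwise. This gives $k_1*h_1=h_1$. Similarly, $k_S*f_{S'}$ equals $\bar k^{|S'|-|S|}f_{S'}$ if $S\subseteq S'$, and zero otherwise. Since

$$
\sum_{S\subseteq S'}(1-\bar k)^{|S|}\bar k^{|S'|-|S|}=1,
$$

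we also get $k_2*h_2=h_2$.

*Sampling.* Number the angles $1,\dots,\nu d$, and evaluate the four functions at $\theta_j=2\pi t/Q^j$ for integer $t$. The resulting sequences have period $T=Q^{\nu d}$. Distinct frequency vectors with entries of modulus less than $Q/2$ give distinct frequencies modulo $T$. The convolution identities are therefore preserved.

The cube containing the sample point is indexed by the base-$Q$ digits of $t$. These digits are independent and uniform when $t$ is uniform over a period. So the sample mean of a product of nonnegative functions, one on each copy, is at most the product of their upper Riemann sums. It follows that

$$
\begin{aligned}
\|h_1-h_2\|_{L^q}&\le\tilde B^d\le(\rho/\sigma)^d,\\
\|k_1\|_{L^{q'}}&\le2^d(2B)^{(1-\delta)d}\le B^d,\\
\|k_2\|_{L^{q'}}&\le B^d\sum_{j<\delta d}\binom dj2^j\le B^d(2/\delta)^{\delta d}(1+\delta)^d\le(DB)^d .
\end{aligned}
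$$

Since $B\le DB=\rho\sigma$, this proves (9). $\square$

**Lemma 8.** *Let $2<q<\infty$. There are constants $0<\rho<1<C_q$, depending only on $q$, with the following property. For every integer $d\ge1$, there are real sequences $Y_1,Y_2,a_1,a_2$ with a common period $M\le C_q^d$ such that $|Y_i|\le C_q^d$, $Y_1(0)-Y_2(0)=1$,*

$$
\sum_{t=1}^Ma_i(t)Y_i(s-t)=Y_i(s)\qquad\text{for all integers }s, \tag{10}
$$

*and*

$$
\Big(\sum_{t=1}^{M}|a_i(t)|^{q'}\Big)^{1/q'}\le C_q\rho^d,\qquad
\Big(\sum_{t=1}^{M-1}|Y_1(t)-Y_2(t)|^q\Big)^{1/q}\le C_q\rho^d. \tag{11}
$$

*Proof.* We modulate the sequences of Lemma 7 by a random sum of sinusoids. All constants in this proof depend only on $q$. Fix an integer $J_0$ with $J_0^{q/2-1}\ge T_0$, and put

$$
J=J_0^d,\qquad U=\big\lceil\sigma^{qd}J^{q/2-1}/T\big\rceil,\qquad R=2JU+1,\qquad M=TR .
$$

Then $U\ge\sigma^d$ and

$$
2\sigma^{qd}\le MJ^{-q/2}\le6\sigma^{qd}. \tag{12}
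$$

In particular, $M$ is at most exponential in $d$.

For $j=1,\dots,J$, choose $\xi_j$ independently and uniformly among the residues modulo $M$ whose remainder modulo $R$ lies in $\{(j-1)U+1,\dots,jU\}$. Define

$$
\Phi(t)=\frac1J\sum_{j=1}^J\cos\frac{2\pi\xi_jt}M,\qquad Y_i=h_i\Phi,\qquad a_i=\frac{2J}Mk_i\Phi .
$$

Since $\Phi(0)=1$ and $|\Phi|\le1$, we have $Y_1(0)-Y_2(0)=1$ and $|Y_i|\le C_0^d$.

The $2J$ frequencies $\pm\xi_j$ are distinct modulo $R$, whereas a $T$-periodic sequence contains only frequencies divisible by $R$. When both factors $\Phi$ in (10) are expanded into exponentials, all cross terms therefore sum to zero. The remaining terms give $\Phi(s)(k_i*h_i)(s)=Y_i(s)$, which proves (10).

For $0<t<M$, the expectation $\mathbb E\Phi(t)$ is the mean of $e^{2\pi\mathrm i\xi t/M}$ over all residues $\xi$ not divisible by $R$. Its modulus is at most $T/(M-T)\le1/J$. Hoeffding's inequality then gives $\mathbb E|\Phi(t)|^r\le CJ^{-r/2}$ for $r\in\{q,q'\}$. By (9) and (12),

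$$
\begin{aligned}
\mathbb E\sum_{t=1}^{M-1}|Y_1(t)-Y_2(t)|^q&\le CMJ^{-q/2}(\rho/\sigma)^{qd}\le C\rho^{qd},\\
\mathbb E\sum_{t=1}^{M-1}|a_i(t)|^{q'}&\le C\big(J^{1/2}M^{-1/q}(\rho\sigma)^d\big)^{q'}\le C\rho^{q'd}.
\end{aligned}
$$

By Markov's inequality, some choice of the $\xi_j$ makes all three sums at most four times these bounds. The remaining coefficient satisfies

$$
|a_i(M)|=\frac{2J}M|k_i(0)|\le\frac{2JT}M\|k_i\|_{L^{q'}}\le\frac{(\rho\sigma)^d}U\le\rho^d .
$$

Taking $C_q$ large enough completes the proof. $\square$
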